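# Bandits for Functions with Poles

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Rudin (2020) proved poly-log $\delta$-regret bounds for bandits with BMO rewards. They asked for lower bounds on $\delta$-regret, and for an extension to rewards with poles. We determine how far that extension can go. For separated poles in dimension $d$ over a BMO background, the optimal $\delta$-regret is

$$(1+o(1))\,f^\delta\,\frac{\log\log(1/\delta)}{\log\rho},\qquad\text{where }\rho>1\text{ solves }\ \rho^{d+p}=\rho^p+\alpha .$$

Here $f^\delta$ is the benchmark reward, $\alpha$ is the largest degree of a pole, and $p\in\{0,1,2\}$ counts the unknown shape parameters of a pole. For a single pole, the upper and lower bounds differ only by the cost of a bounded number of pulls.

## 1 Introduction

When the expected reward of a bandit problem is unbounded, there is no best arm to compete with. Wang and Rudin (2020) proposed competing with $f^\delta$, the best reward that remains after a set of arms of measure $\delta$ is discarded. For rewards of bounded mean oscillation (BMO), they bounded the resulting $\delta$-regret by a zooming number times poly-log factors.

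BMO allows logarithmic singularities, but many signals blow up faster. The intensity near a point source, for example, grows like a power of the inverse distance. Wang and Rudin end with two questions. One is how to prove lower bounds, given that $\delta$-regret ignores a small hidden set of good arms. The other is how to treat rewards such as $\sum_i|x-s_i|^{-\alpha_i}$.

We answer both questions for rewards with separated poles. Every learner must pay almost the full price $f^\delta$ in each of its first $\log\log(1/\delta)/\log\rho-O(1)$ rounds, and our algorithm stops paying at about that time. The poly-log guarantee therefore does not extend to poles. With $\delta=1/T$, the optimal regret over $T$ rounds has order $T^{\alpha/d}\log\log T$.

The number $\rho$ is the best order of convergence with which a learner can approach a pole $b|x-s|^{-\alpha}$. It depends on the number $p$ of unknowns among the weight $b$ and the degree $\alpha$.

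| | $p=0$ | $p=1$ | $p=2$ |
|---|---|---|---|
| $d=1,\ \alpha=1$ | $2$ | $(1+\sqrt5)/2$ | $1.466$ |
| $d=2,\ \alpha=1$ | $1.414$ | $1.325$ | $1.272$ |
| $d=3,\ \alpha=2$ | $1.442$ | $1.353$ | $1.298$ |

The main result is the lower bound (Theorem 3). It covers all randomized adaptive learners, including those that use symmetric or degenerate configurations of arms to cancel the unknown parameters. The proof compares the total information collected with the volume of the set of locations that $d$ consecutive pulls can approach. Theorem 4 gives the matching algorithm.

## 2 Related Works

Continuum-armed bandits with bounded rewards are commonly solved by adaptive discretization (Kleinberg et al., 2008; Bubeck et al., 2011), which Wang and Rudin adapted to BMO rewards. Regret against a quantile was studied earlier, for bounded and unstructured arms, by Roy Chaudhuri and Kalyanakrishnan (2018). Rolf et al. (2018) use bandit methods to find the strongest emitter among finitely many locations.

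The closest results concern search problems. Lecomte et al. (2020) locate a source on a path of $n$ nodes from distance measurements whose noise shrinks near the source. They show that the adaptive query complexity has order $\log\log n$, which is analogous to our case $d=1$, $p=0$. Novak et al. (1995) show that the average-case complexity of finding a zero of a smooth univariate function has order $\log\log(1/\varepsilon)$. Orders of convergence given by algebraic equations are classical for noiseless iterations (Traub, 1964; Brent et al., 1973), and our algorithm is a relative of the secant method. We know of no earlier regret analysis for poles, nor of an exact order for this noisy search problem.

One step of our lower bound borrows the *talweg* argument of Kurdyka (1998) and D'Acunto and Kurdyka (2006). That step needs more than continuity of the measurements: Krieg et al. (2024) recover a vector in $\mathbb R^m$ to any precision from $\lceil\log_2m\rceil+1$ adaptive continuous measurements.

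## 3 Preliminaries

We write $\mu$ for Lebesgue measure and $|\cdot|$ for the Euclidean norm. Fix $d\ge1$ and a number $B\ge3$ known to the learner. Positive constants $c,C,\delta_0$ depend only on $d$ and $B$, and $C_\epsilon$ may also depend on a failure probability $\epsilon$. Constants may change from line to line.

Let $\langle g\rangle_Q$ be the mean of $g$ over $Q$. The norm $\|g\|_{BMO}$ is the supremum of $\langle|g-\langle g\rangle_Q|\rangle_Q$ over rectangles $Q\subset[0,1)^d$.

**Theorem 1** (John and Nirenberg, 1961). *If $\|g\|_{BMO}\le B$ and $|\langle g\rangle_{[0,1)^d}|\le B$, then $\mu(|g|>z)\le Ce^{-cz}$ for all $z>0$.*

A set or function is *definable* if it is described by a first-order formula over $\mathbb R$ that uses real constants, $+$, $\times$, $<$ and $\exp$. Logarithms, real powers, derivatives and suprema preserve definability. A *definable family* is given by one such formula, with some of its free variables treated as parameters.

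**Theorem 2** (Wilkie, 1996; van den Dries, 1998, Chapters 3, 6 and 7). *Let $X_\lambda\subset\mathbb R^m$ and $G_\lambda:X_\lambda\to\mathbb R^n$ be definable families.*

1. *There is $n_0$, independent of $\lambda$, such that $X_\lambda$ splits into at most $n_0$ connected $C^1$ manifolds on each of which $G_\lambda$ is $C^1$. If $m=1$, the pieces can be chosen so that every coordinate of $G_\lambda$ is monotone on each.*
2. *There is a definable map that selects a point from every nonempty $X_\lambda$.*

## 4 Problem Setting: Bandits with Poles

The arm space is $[0,1)^d$. A *pole* with parameter $\theta=(s,b,\alpha)$ is the function

$$f_\theta(x)=b\,|x-s|^{-\alpha},\qquad s\in[1/B,1-1/B]^d,\quad b,\alpha\in[1/B,B],$$

with the convention $f_\theta(s)=0$. Each of the weight $b$ and the degree $\alpha$ is either unknown, or else common to all poles and given to the learner. Let $p$ be the number that are unknown, and let $\Theta$ be the resulting $(d+p)$-dimensional box of parameters.

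The expected reward is

$$f=\sum_{i=1}^k f_{\theta_i}+g. \tag{1}$$

Here $1\le k\le B$, the locations satisfy $|s_i-s_j|\ge1/B$ for $i\neq j$, and $g$ satisfies the hypotheses of Theorem 1. We write $\alpha=\max_i\alpha_i$. The family proposed by Wang and Rudin, read with absolute values, has $b_i=1$ and $g=0$. It falls under $p=1$.

In round $t$, the learner computes a distribution $\pi_t$ from its past observations and internal randomness. It draws $A_t\sim\pi_t$ and observes $Y_t=f(A_t)+\xi_t$. We always assume $|\xi_t|\le B$.

**Definition 1** ($\delta$-regret). Let $f^\delta=\inf\{z:\mu(f>z)\le\delta\}$ and $\mathbb E_tf(A_t)=\int f\,d\pi_t$. Put

$$R_T^\delta=\sum_{t=1}^T\big(f^\delta-f(A_t)\big)_+,\qquad \bar R_T^\delta=\sum_{t=1}^T\big(f^\delta-\mathbb E_tf(A_t)\big)_+ .$$

**Remark 1.** For the admissible $\delta$ of Wang and Rudin, $\bar R_T^\delta$ is their $\delta$-regret. It degenerates when $\alpha\ge d$, because uniform play then has infinite expected reward. We treat $R_T^\delta$ for all degrees, and $\bar R_T^\delta$ for integrable poles.

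**Lemma 1.** *For $\delta\le\delta_0$, we have $c\,\delta^{-\alpha/d}\le f^\delta\le C\delta^{-\alpha/d}$.*

All lemmas are proved in the appendices. We take $\delta_0$ small enough that $f^\delta\ge3$ and $1/\delta\ge3$.

**Definition 2** (Order). For $a>0$, let $\rho(a)$ be the unique root $\rho>1$ of $\rho^p(\rho^d-1)=a$. Put

$$N_\delta=\frac{\log\log(1/\delta)}{\log\rho(\alpha)} .$$

The function $\rho(\cdot)$ is smooth and increasing.

## 5 Bound the Regret from Below via Volumes

**Assumption 1.** The $\xi_t$ are i.i.d., independent of the instance and of the learner's randomness, and have a density $\varphi\le B$.

Uniform noise on $[-1,1]$ is an example. Only the lower bound uses this assumption.

**Theorem 3.** *Suppose Assumption 1 holds and $g=0$. Draw $(\theta_1,\dots,\theta_k)$ from any law on $\Theta^k$ with density at most $L$. For every learner, with probability at least $1-\epsilon$,*

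$$R_T^\delta\ \ge\ f^\delta\big(\min\{T,N_\delta\}-C_{\epsilon,L}\big)\qquad\text{for all }T\ge1,\ \delta\le\delta_0 .$$

*On the same event, this bound holds for $\bar R_T^\delta$ if $\alpha\le d-1/B$.*

The constant does not depend on the learner, so tuning the learner to $\delta$ and $T$ does not help. The law may be supported on any open set of parameters, so every such set contains hard instances.

The proof has two parts. Part I limits the speed at which one pole can be approached. Part II converts this limit into regret.

**Part I.** We first bound the volume of locations that an adaptive strategy can approach, even when its measurements are exact.

**Lemma 2.** *Let $F:\mathbb R^q\times\mathbb R^m\to\mathbb R$ be definable. Let $\lambda_j$ and $x_j$ be Borel maps from $\mathbb R^{j-1}$ to $\mathbb R^q$ and $\mathbb R^m$, respectively. For $s\in\mathbb R^m$, define $v_j=F(\lambda_j(v_1,\dots,v_{j-1}),s)$ recursively. For all $r_1,\dots,r_m>0$, the set*

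$$S=\{s:\ \|s-x_j(v_1,\dots,v_{j-1})\|_\infty\le r_j\ \text{ for }j=1,\dots,m\}$$

*satisfies $\mu(S)\le C_F\,r_1\cdots r_m$, where $C_F$ depends only on $F$.*

The next lemma adds the noise and the unknown shape parameters.

**Lemma 3.** *Suppose Assumption 1 holds and $f=f_\theta$, with $\theta$ uniform on $\Theta$. Let $t\ge0$, $M_1,\dots,M_t\ge1$, $M\ge e$ and $r_1,\dots,r_d>0$. For every learner, the event*

$$f(A_i)\le M_i\ \ (1\le i\le t),\qquad f(A_{t+i})\le M\ \ (1\le i\le p),\qquad |A_{t+p+j}-s|\le r_j\ \ (1\le j\le d)$$

*has probability at most $C^{t+1}M_1\cdots M_t\,(\log M)^p\,r_1\cdots r_d$.*

An observation of size $M_i$ has about $M_i$ distinguishable values, which explains the first $t$ factors. The middle $p$ observations contribute only logarithms. Their values can be attributed to the unknown shape parameters, so they say little about the location.

Let $n_i=\max\{1,\lceil\log(1/|A_i-s|)\rceil\}$ and $V_t=n_1+\dots+n_t$. A union bound in Lemma 3 gives, with high probability,

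$$V_{t+p+d}\le V_{t+p}+\alpha V_t+C_\epsilon(t+1)^2\qquad\text{for all }t\ge0. \tag{2}$$

The characteristic equation of (2) is the equation that defines $\rho$. This leads to the following speed limit.

**Lemma 4.** *In the setting of Lemma 3, with probability at least $1-2\epsilon$,*

$$f(A_t)\le\exp\big(C_\epsilon\,\rho(\alpha)^t\big)\qquad\text{for all }t\ge1 .$$

*On the same event, this bound holds for $\mathbb E_tf(A_t)$ if $\alpha\le d-1/B$.*

**Part II.** The law in Theorem 3 is at most $CL$ times the uniform law on $\Theta^k$. After rescaling $\epsilon$, we may therefore assume that the $\theta_i$ are independent and uniform. We allow $C_\epsilon$ to depend on $L$.

Condition on all poles except the $i$-th. A learner for the single pole $f_{\theta_i}$ can simulate the given learner by adding the other poles to its observations. So Lemma 4 applies to each pole. Write $\rho=\rho(\alpha)$, and recall that $\rho(\alpha_i)\le\rho$. A union bound gives, with probability at least $1-\epsilon$,

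$$f(A_t)\le\exp(C_\epsilon\rho^t)\qquad\text{for all }t\ge1,$$

where we take $C_\epsilon\geq1$.

Let $n$ be the largest integer with $C_\epsilon\rho^n\le\frac12\log f^\delta$. Then $n\le C\sqrt{f^\delta}$, and Lemma 1 gives $n\ge N_\delta-C_\epsilon'$. If $n\le0$, there is nothing to prove. Otherwise $f(A_t)\le\sqrt{f^\delta}$ for $t\le n$, and hence

$$R_T^\delta\ge\min\{T,n\}\Big(f^\delta-\sqrt{f^\delta}\Big)\ge f^\delta\big(\min\{T,n\}-C\big).$$

The same argument applies to $\mathbb E_tf(A_t)$ when $\alpha\le d-1/B$. This proves Theorem 3. ∎

## 6 Attain the Lower Bound via Chasing

The algorithm first finds all poles roughly. It then *chases* each one, keeping the set of parameters that are consistent with the observations, as in set-membership estimation. After a short race, it commits to the pole with the largest estimated degree.

**Algorithm Description.** Put $\kappa=1/(6\sqrt d)$, $\rho_-=\rho(1/(2B))$ and $\rho_+=\rho(B)$. We choose a large $w_1\ge4B^2$, and then a small $h$ with $1/h$ an integer. Both depend only on $d,B,\epsilon$. Set

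$$\ell=\frac\kappa2\exp\big(-\rho_+^{d+p}w_1\big),\qquad \tau=\frac{(\sqrt d\,h)^{-1/B}}{2B}.$$

Let $\mathbf e_1,\mathbf e_2,\dots$ run cyclically through the standard basis of $\mathbb R^d$.

> **Algorithm 1: Chase($x$)**
>
> Start with $\Theta_0=\{\theta'\in\Theta:|s'-x|\le\ell\}$. For $t=1,2,\dots$:
>
> 1. Let $r_t=e^{-w_t}$, and let $\hat s_t$ be the location of any element of $\Theta_{t-1}$.
> 2. Play $A_t$ uniformly in the ball with center $\hat s_t+r_t\mathbf e_t$ and radius $\kappa r_t$. Observe $Y_t$.
> 3. Set $\Theta_t=\{\theta'\in\Theta_{t-1}:|Y_t-f_{\theta'}(A_t)|\le w_t^2\}$.
> 4. Set $a_t=\inf\{\alpha':\theta'\in\Theta_t\}-w_t^{-1/2}$ and $w_{t+1}=\rho(a_t)\,w_t$.

> **Algorithm 2: Bandit-Pole, with tolerance $\gamma\in(0,1]$**
>
> 1. *Warm-up.* Split the arm space into cubes of side $h$, and play one uniform arm in each. Among the arms with observation at least $\tau$, choose a maximal $1/(2B)$-separated set $X$.
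> 2. *Race.* For each $x\in X$, run Chase($x$) through its first round $t\ge d+p$ with $w_t\ge4/\gamma^2$.
> 3. *Commit.* Continue forever the chase whose last $a_t$ is largest.

Each chase has its own clock. If an instruction cannot be carried out, the algorithm plays arbitrarily. This does not occur on the events below.

**Regret Analysis.** The first lemma concerns the warm-up, and the second concerns a single chase.

**Lemma 5.** *With probability at least $1-\epsilon/2$, the set $X$ consists of exactly one point within $\ell$ of each pole, and both $f(A_t)$ and $\mathbb E_tf(A_t)$ are at least $-C_\epsilon$ throughout the warm-up.*

**Lemma 6.** *Let $|x-s_i|\le\ell$. With probability at least $1-\epsilon/(2B)$, Chase($x$) satisfies the following.*

1. *Both $f(A_t)$ and $\mathbb E_tf(A_t)$ are at least $\exp(c\,\rho(\alpha_i)^t)$ for all $t\geq1$.*
2. *For $t\ge d+p$, we have $w_t\ge\rho_-^{t-1}$ and $0\le\alpha_i-a_t\le2w_t^{-1/2}$.*

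With probability at least $1-\epsilon$, these conclusions hold for the warm-up and for all $k\le B$ chases. The warm-up then costs at most $C_\epsilon f^\delta$. Every later round costs at most $f^\delta$, because its reward is nonnegative.

By item 2, the race lasts at most $C\log(2/\gamma)$ rounds, and its winner has degree $\alpha_*\ge\alpha-\gamma$. By item 1 and Lemma 1, the winning chase incurs regret in at most

$$\frac{\log\log f^\delta+C}{\log\rho(\alpha_*)}\le\big(1+C(\alpha-\alpha_*)\big)N_\delta+C$$

rounds. Adding the three contributions proves the next theorem.

**Theorem 4.** *For every reward of the form (1), with probability at least $1-\epsilon$, Algorithm 2 satisfies*

$$\max\{R_T^\delta,\bar R_T^\delta\}\le f^\delta\Big((1+C\gamma)N_\delta+C\log(2/\gamma)+C_\epsilon\Big)\qquad\text{for all }T\ge1,\ \delta\le\delta_0 .$$

*If no degree lies in $[\alpha-\gamma,\alpha)$, the factor $1+C\gamma$ can be replaced by $1$.*

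**Remark 2** (Tightness). Let $T\ge N_\delta$. Suppose there is one pole, or all degrees are equal, or a gap below the largest degree is known. Then a fixed $\gamma$ gives regret at most $f^\delta(N_\delta+O(1))$, without knowledge of $\delta$ or $T$. This matches Theorem 3 up to the additive constant.

In general, $\gamma=\min\{1,1/\log\log(1/\delta)\}$ gives $f^\delta(N_\delta+O(\log N_\delta))$ as $\delta\to0$, which matches the leading term. Since Theorem 3 has $g=0$, an unknown BMO background does not change the leading term.

## 7 Discussion on Future Directions

### 7.1 Colliding Poles

The lower bound does not use the separation of the poles, but the upper bound does. From a distance, a tight cluster resembles one pole with many shape parameters. We do not know the optimal regret when such clusters are allowed.

### 7.2 Constants and Computation

We have not optimized the warm-up, whose length is at least exponential in $d$. We have also ignored the cost of computing with the sets $\Theta_t$. An explicit secant-type update of the same order would be more practical.

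## 8 Conclusion

We proved a lower bound on $\delta$-regret for rewards with poles, and gave an algorithm that attains it when the poles are separated. The optimal regret has order $\delta^{-\alpha/d}\log\log(1/\delta)$. Its leading constant, relative to $f^\delta$, is determined by $\rho^{d+p}=\rho^p+\alpha$.

## A Main Proofs

### A.1 Proof of Lemma 1

If $f(x)>z$, then $g(x)>z/2$ or $f_{\theta_i}(x)>z/(2B)$ for some $i$. Conversely, $f(x)>z$ whenever a pole of degree $\alpha$ exceeds $2z$ at $x$ and $|g(x)|\le z$. High superlevel sets of a pole are punctured balls. Theorem 1 therefore gives

$$cz^{-d/\alpha}\le\mu(f>z)\le Cz^{-d/\alpha}\qquad\text{for }z\ge C,$$

and the lemma follows. ∎

### A.2 Proof of Lemma 3

Fix all internal randomness of the learner. Each arm is then a Borel function of the earlier observations.

**Reduction to $t=0$.** The joint density of $(\theta,Y_1,\dots,Y_t)$ is

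$$\mu(\Theta)^{-1}\prod_{i\le t}\varphi\big(y_i-f_\theta(A_i)\big)\le B^t/\mu(\Theta). \tag{3}$$

On the event in question, $y_i\in[-B,M_i+B]$. For fixed $y_1,\dots,y_t$, the rest of the run is that of another deterministic learner, with fresh noise. Integrating over these $y_i$ contributes at most $B^t\prod_i(M_i+2B)\le C^t\prod_iM_i$. It thus suffices to treat $t=0$.

Fix the noise of all rounds after round $p$. For $y\in\mathbb R^p$, feed the learner $y$ as its first $p$ observations, and let it face $f_\theta$ afterwards. Let $S(y)\subset\Theta$ be the set of $\theta$ for which $|A_{p+j}-s|\le r_j$ for all $1\le j\le d$.

Suppose that $b(s)$ and $\alpha(s)$ belong to a fixed definable family. Apply Lemma 2 to the measurements $s\mapsto b(s)|x-s|^{-\alpha(s)}$, set to zero where undefined. This gives

$$\mu\{s:(s,b(s),\alpha(s))\in S(y)\}\le Cr_1\cdots r_d\qquad\text{for every }y. \tag{4}$$

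For $p=0$, constant $b(s)$ and $\alpha(s)$ finish the proof. For the other cases, write $u_i(s)=-\log|A_i-s|$. We ignore the null sets $\{s=A_i\}$, and note that $f_\theta\ge c$ at every arm other than $s$.

**Case I: only the weight is unknown.** For fixed $s$, replace $b$ by

$$z=\log f_\theta(A_1)=\log b+\alpha u_1(s).$$

Then $db\le B\,dz$ and $-C\le z\le\log M$. The first observation has density $\varphi(y_1-e^z)$, which no longer involves $s$. For fixed $z$ and $y_1$, apply (4) with $b(s)=e^{z-\alpha u_1(s)}$. Integrating over $y_1$ and then $z$ gives $C(\log M)\,r_1\cdots r_d$.

**Case II: the degree is unknown.** If the weight is known, put $z=\log b$ and $u_0=0$. Otherwise, make the substitution of Case I for each fixed $(s,\alpha)$, fix $z$ and $y_1$, and put $u_0=u_1$. The outer integral over $z$ and $y_1$ then contributes a factor $C\log M$.

In both situations, the arm $A_p$ is now fixed, and

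$$b=e^{z-\alpha u_0(s)},\qquad \log f_\theta(A_p)=z+\alpha\Delta(s),\qquad \Delta=u_p-u_0 .$$

It remains to show that

$$\iiint\varphi\big(y_p-f_\theta(A_p)\big)\,\mathbb I\big[f_\theta(A_p)\le M,\ \theta\in S(y)\big]\,ds\,d\alpha\,dy_p\le C(\log M)\,r_1\cdots r_d .$$

On the region $|f_\theta(A_p)-e^z|\le1$, the variable $y_p$ lies in a fixed interval of length $2B+2$. Bound $\varphi$ by $B$ and apply (4) for each fixed $\alpha$ and $y_p$. This region contributes at most $Cr_1\cdots r_d$.

On the remaining region, $f_\theta(A_p)$ and $e^z$ lie in $[c,BM]$ and differ by more than $1$. Hence $\zeta=\alpha\Delta(s)$ satisfies $1/(BM)\le|\zeta|\le C\log M$. For fixed $s$, replace $\alpha$ by $\zeta$, so that $d\alpha\le B\,d\zeta/|\zeta|$. The density of $y_p$ becomes $\varphi(y_p-e^{z+\zeta})$, which does not involve $s$. Apply (4) with

$$\alpha(s)=\zeta/\Delta(s),\qquad b(s)=e^{z-\alpha(s)u_0(s)} .$$

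The integral over $y_p$ equals $1$, and $\int d\zeta/|\zeta|\le C\log M$ over the stated range. ∎

### A.3 Proof of Lemma 4

By (3), $\theta$ has a density given the past. So almost surely $A_i\ne s$, and every $n_i$ is finite. By the definition of $n_i$,

$$f(A_i)\le Be^{\alpha n_i},\qquad |A_i-s|\le e\sqrt d\,e^{-n_i}. \tag{5}$$

**A union bound.** Take $t\ge0$ and a tuple of positive integers $(m_1,\dots,m_t,m,l_1,\dots,l_d)$. Consider the event of Lemma 3 with $M_i=Be^{m_i}$, $M=Be^m$ and $r_j=e\sqrt d\,e^{-l_j}$. Its probability is at most

$$C^{t+1}m^2\exp\Big(\sum_im_i-\sum_jl_j\Big).$$

Call the tuple *rare* if this bound is at most $\epsilon\,4^{-(t+d+1)}\Pi^{-2}$, where $\Pi$ is the product of its entries. Since $\sum_{n\geq1}n^{-2}<2$, the events of all rare tuples, over all $t$, have total probability at most $\epsilon/2$.

By (5), the event always occurs for the realized values

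$$m_i=\lceil\alpha n_i\rceil,\qquad m=\lceil BV_{t+p+d}\rceil,\qquad l_j=n_{t+p+j}.$$

All these entries are at most $CV_{t+p+d}$. With probability at least $1-\epsilon/2$, no realized tuple is rare. Taking logarithms, we get for all $t\geq0$

$$V_{t+p+d}\le V_{t+p}+\alpha V_t+C(t+1)\log(eV_{t+p+d})+\log(1/\epsilon). \tag{6}$$

Conditioning on $b$ and $\alpha$ shows that (6) also holds with $p$ replaced by $0$, outside another event of probability at most $\epsilon/2$.

**Solving the recursion.** For $V\ge1$, we have $C(t+1)\log(eV)\le V/2+2C^2(t+1)^2$. The version of (6) with $p=0$ therefore gives

$$V_{t+1}\le V_{t+d}\le2(1+B)V_t+C_\epsilon(t+1)^2 .$$

Since $V_0=0$, it follows that $V_t\le C_\epsilon^t$. Substituting this into the logarithm in (6) proves (2).

Write $\rho=\rho(\alpha)$ and $K_n=\max_{i\le n}V_i\rho^{-i}$. Since $\rho^p+\alpha=\rho^{p+d}$, inequality (2) gives

$$K_n\le K_{n-1}+C_\epsilon n^2\rho^{-n}\qquad(n\ge p+d).$$

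The increments are summable, uniformly in $\alpha$, because $\rho\ge\rho(1/B)>1$. Thus $n_t\le V_t\le C_\epsilon\rho^t$, and (5) proves the first claim.

**Conditional means.** Let $W_t=\prod_{i<t}(1+|Y_i|)^{-2}$. Given the learner's randomness, $\pi_t$ is a function of $Y_1,\dots,Y_{t-1}$. Moreover, $\int_{\Theta\cap\{\alpha\le d-1/B\}}f_\theta(x)\,d\theta\le C$ for every arm $x$. By (3) and Tonelli's theorem,

$$\mathbb E\Big[\mathbb I[\alpha\le d-1/B]\;W_t\int f_\theta\,d\pi_t\Big]\le C(2B)^{t-1}.$$

Apply Markov's inequality with failure probability $\epsilon2^{-t}$ in round $t$. Outside an event of probability at most $\epsilon$, whenever $\alpha\le d-1/B$ we have $\mathbb E_tf(A_t)\le C^t/(\epsilon W_t)$ for all $t$. Finally, (5) gives $\log(1/W_t)\le C(t+V_t)\le C_\epsilon\rho^t$. ∎

### A.4 Proof of Lemma 5

By Theorem 1, the probability that $|g|>\tau/4$ at some warm-up arm is at most $Ch^{-d}e^{-c\tau}$. Choose $h$ so small that this is at most $\epsilon/2$, that $\tau\ge4B$, and that $(2B^2/\tau)^{1/B}\le\ell$. Outside this event, every warm-up observation is within $\tau/2$ of the sum of the poles.

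The arm in the cube containing $s_i$ almost surely receives at least $2\tau$ from that pole. Its observation is therefore at least $\tau$.

Conversely, an arm with observation at least $\tau$ receives at least $\tau/(2B)$ from some pole. It then lies within $(2B^2/\tau)^{1/B}\le\ell$ of that pole. For large $w_1$ we have $\ell<1/(4B)$, so $X$ contains exactly one such arm for each pole.

Finally, $f(A_t)\ge-\tau/4$ and $\mathbb E_tf(A_t)\ge-h^{-d}\int|g|\,d\mu\ge-2Bh^{-d}$. ∎

### A.5 Proof of Lemma 6

Write $\theta=(s,b,\alpha)$ for the pole being chased. The constants $c,C$ below do not depend on $w_1$, which we take large. While $\Theta_t$ is nonempty, $a_t$ is nondecreasing and lies in $[1/(2B),B]$. Hence $\rho_-\le w_{t+1}/w_t\le\rho_+$.

We prove the following statement by induction on $t$:

$$(I_t)\qquad \theta\in\Theta_{t-1},\quad\text{and}\quad |s'-s|\le\kappa r_t\ \text{ for all }\theta'\in\Theta_{t-1}.$$

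We have $\theta\in\Theta_0$. For $t\le d+p$, the distance bound follows from the choice of $\ell$.

**Step 1: the true parameter survives.** Assume $(I_t)$. Then

$$|A_t-s'-r_t\mathbf e_t|\le3\kappa r_t=\frac{r_t}{2\sqrt d}\qquad\text{for all }\theta'\in\Theta_{t-1}. \tag{7}$$

In particular, $r_t/2\le|A_t-s|\le3r_t/2<1/(2B)$. So the sampling ball lies in the arm space, and the other poles contribute between $0$ and $C$ to $f(A_t)$. By Theorem 1,

$$\mathbb P\big(|g(A_t)|>z\mid\text{past}\big)\le Ce^{dw_t-cz}. \tag{8}$$

At $z=w_t^2/2$, this is at most $e^{-w_t}\le\exp(-w_1\rho_-^{t-1})$. These bounds sum to at most $\epsilon/(2B)$. From now on, we work on the event that $|g(A_t)|\le w_t^2/2$ in every round in which $(I_t)$ holds. Then $|Y_t-f_\theta(A_t)|\le w_t^2$, so $\theta\in\Theta_t$.

**Step 2: the last $d+p$ pulls confine the parameter.** Let $t\ge d+p$, and assume $(I_1),\dots,(I_t)$. Take $\theta'\in\Theta_t$, and put

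$$v=s'-s,\qquad t_0=t-d-p+1,\qquad \eta=w_t^2e^{-\alpha w_{t_0}} .$$

Note that $w_t\le Cw_{t_0}$, so $\eta$ is small. For $t_0\le i\le t$, let $u_i=-\log|A_i-s|$ and $u_i'=-\log|A_i-s'|$. Then $|u_i-w_i|\le1$.

Both $\theta$ and $\theta'$ passed the test in round $i$, so $|f_{\theta'}(A_i)-f_\theta(A_i)|\le2w_i^2$. Also $f_\theta(A_i)\ge ce^{\alpha w_i}$. Taking logarithms gives

$$\big|\alpha'(u_i'-u_i)+P(u_i)\big|\le C\eta,\qquad\text{where } P(u)=\log(b'/b)+(\alpha'-\alpha)u. \tag{9}$$

By the mean value theorem, $u_i'-u_i=(y\cdot v)/|y|^2$ for some $y$ between $A_i-s$ and $A_i-s'$. By (7), $|y-r_i\mathbf e_i|\le r_i/(2\sqrt d)$. Therefore

$$|u_i'-u_i|\le\frac{2|v|}{r_i},\qquad\text{and}\qquad |u_i'-u_i|\ge\frac{|v|}{5\sqrt d\,r_i}\ \text{ if }\ |v\cdot\mathbf e_i|\ge\frac{|v|}{\sqrt d}. \tag{10}$$

The condition in the second bound holds in at least one of the last $d$ rounds. Write $\|P\|=\max_{0\le u\le w_t+1}|P(u)|$. From (9) and (10),

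$$|v|/r_{t-d+1}\le C(\eta+\|P\|). \tag{11}$$

If $p=0$, then $P=0$. If $p\ge1$, we claim that

$$\|P\|\le C\max_{t_0\le i\le t-d}|P(u_i)| .$$

When only the weight is unknown, $P$ is constant. When only the degree is unknown, $P(0)=0$ and $u_{t_0}\ge cw_t$. When both are unknown, $P$ is affine and $u_{t_0+1}-u_{t_0}\ge cw_t$. The claim follows in each case.

By the claim, (9) and (10), we have $\|P\|\le C(\eta+|v|/r_{t-d})$. The ratio $r_{t-d+1}/r_{t-d}\le e^{-(\rho_--1)w_1}$ is small, so the term $|v|/r_{t-d}$ can be absorbed into the left side of (11). For every $p$, we conclude that

$$|v|\le C\eta\,r_{t-d+1},\qquad |\alpha'-\alpha|\le2\|P\|\le C\eta. \tag{12}$$

**Step 3: the schedule is safe.** Write $\rho_t=\rho(a_t)$. Since $\rho_t$ is nondecreasing in $t$,

$$w_{t+1}-w_{t-d+1}\le(\rho_t^d-1)\rho_t^p\,w_{t_0}=a_tw_{t_0}\le\big(\alpha-w_t^{-1/2}\big)w_{t_0}.$$

Together with (12), this gives $|v|/r_{t+1}\le Cw_t^2e^{-c\sqrt{w_t}}\le\kappa$. So $(I_{t+1})$ holds, and the induction is complete.

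**Step 4: growth of the rewards.** Since $C\eta\le w_t^{-1/2}$, item 2 follows from (12). It implies $\sum_t(\alpha-a_t)\le C$. The function $\log\rho(\cdot)$ is Lipschitz on $[1/(2B),B]$, so

$$w_t=w_1\prod_{i<t}\rho(a_i)\ge c\,\rho(\alpha)^t.$$

Integrating (8) over $z\ge w_t^2/2$ shows that $\mathbb E_t|g(A_t)|\le w_t^2$. Hence both $f(A_t)$ and $\mathbb E_tf(A_t)$ are at least $ce^{\alpha w_t}-w_t^2\ge e^{w_t/(2B)}$. This proves item 1. ∎

## B Additional Proof: Proof of Lemma 2

We induct on $m$, for all $F$ at once. For $m=1$, the set $S$ is an interval of length $2r_1$.

Let $m\ge2$. Let $G=F(\lambda_1,\cdot)$, and let $Q$ be the open cube with center $x_1$ and side $2r_1$. The objects built from $G$ and $Q$ below form definable families in $(\lambda_1,x_1,r_1)$. Thus $n_0$ and $C$ depend only on $F$ in this proof. The set $S$ itself need only be Borel.

**Slices.** Write $s=(\sigma,\bar s)\in\mathbb R\times\mathbb R^{m-1}$. If a function $\sigma(\bar s)$ belongs to a fixed definable family, then for every $v\in\mathbb R$,

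$$\mu\big\{\bar s:\ (\sigma(\bar s),\bar s)\in S,\ G(\sigma(\bar s),\bar s)=v\big\}\le Cr_2\cdots r_m. \tag{13}$$

To see this, fix $v_1=v$ and delete the first coordinate of $x_2,\dots,x_m$. What remains is a strategy in dimension $m-1$ with measurements $F(\lambda,(\sigma(\bar s),\bar s))$, extended by zero where undefined. The induction hypothesis applies to it.

Let $U\subset Q$ be the open set of points near which $G$ is $C^1$. By Theorem 2, $Q\setminus U$ is null. Split $U$ into $Z=\{\nabla G=0\}$ and $W=U\setminus Z$.

**Critical points.** The set $Z$ is a union of at most $n_0$ connected $C^1$ manifolds, and $G$ is constant on each. Apply (13) to each of these values, with $\sigma$ constant, and integrate over $\sigma$. This gives $\mu(S\cap Z)\le Cr_1\cdots r_m$.

**Regular points.** The open sets $W_i=\{s\in W:|\partial_iG|>|\nabla G|/(2\sqrt m)\}$ cover $W$. After relabeling coordinates, it suffices to treat $W_1$.

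Each line parallel to the first axis meets $W_1$ in at most $n_0$ intervals, and $G$ is strictly monotone on each. So the equation $G(\sigma,\bar s)=v$ has at most $n_0$ solutions in $W_1$. Listed in increasing order, they are definable partial functions $\sigma_n(v,\bar s)$. For $v\in G(W)$, put

$$\psi(v)=\sup\big\{1/|\nabla G(s)|:\ s\in W,\ G(s)=v\big\}\in(0,\infty].$$

On each line, change variables from $\sigma$ to $v$. Tonelli's theorem and (13) give

$$\mu(S\cap W_1)=\sum_{n\le n_0}\iint\frac{\mathbb I[(\sigma_n(v,\bar s),\bar s)\in S]}{|\partial_1G(\sigma_n(v,\bar s),\bar s)|}\,d\bar s\,dv\le Cr_2\cdots r_m\int_{G(W)}\psi(v)\,dv .$$

**The talweg bound.** It remains to show that $\int\psi\le Cr_1$. Fix $H>0$. By Theorem 2(2), there is a curve $\chi:G(W)\to W$, definable jointly in all parameters including $H$, such that

$$G(\chi(v))=v,\qquad 1/|\nabla G(\chi(v))|\ge\tfrac12\min\{\psi(v),H\}.$$

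By Theorem 2(1), its domain splits into at most $n_0$ points and intervals on which $\chi$ is $C^1$ with monotone coordinates. The curve stays in $Q$, so $\int|\chi'|\le2n_0mr_1$.

Differentiating $G(\chi(v))=v$ gives $|\chi'(v)|\ge1/|\nabla G(\chi(v))|$. Hence

$$\int_{G(W)}\min\{\psi(v),H\}\,dv\le4n_0mr_1 .$$

Since $n_0$ does not depend on $H$, letting $H\to\infty$ completes the proof. ∎
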